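\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{Random coefficients versus unit roots: an ergodic theorem for
nonstationary auto-regressions of any order, and its exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

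\begin{document}
\maketitle

\begin{abstract}
Random multiplication integer-valued auto-regressions (RMINAR) whose
coefficients can vanish are always stationary, so weighted least squares (WLS)
is asymptotically normal everywhere in their parameter space. This paper
identifies a property that can replace stationarity and determines when it
holds. It treats random coefficient auto-regressions of any order with finite
second moments, allowing discrete inputs and singular companion matrices. Assume
that the possible characteristic polynomials have no common root, the active
lags have no common divisor, and the recursion has no deterministic fixed point.
Then the state, viewed in projective space, obeys a law of large numbers in the
stationary, critical and explosive regimes, unless the coefficient vector takes
exactly two values whose rescaled companion matrices generate a finite group.
These exceptions are finite hypergeometric groups. The law does fail for the
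nonstationary ones when the innovation is centered, nondegenerate and independent
of the coefficients. Two statistical results follow. For centered innovations,
the usual WLS confidence ellipsoid is asymptotically valid uniformly over all
input laws with covariance matrix bounded below and a bounded moment of order
$2+\delta$. For an unknown intercept, order at least two, and independent
nondegenerate inputs with four moments, the four-stage WLS estimators of the
coefficient means and variances, with truncated weights, are asymptotically
normal in every regime.
\end{abstract}

\section{Introduction}

Inference for an auto-regression usually depends on whether the model is
stationary. With constant coefficients, the least squares estimator changes its
rate and its limit law at a unit root, and Gaussian confidence intervals are not
uniformly valid near that point (Mikusheva, 2007). Random coefficient
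auto-regressions (RCAR; Nicholls and Quinn, 1982) appear to behave better. Two
approaches have produced limit theorems for them that hold for all parameter
values.

The first approach restricts the order to one. The RCAR(1) slope can be estimated
at the rate $\sqrt n$, with a Gaussian limit, with or without stationarity
(Berkes {\it et al.}, 2009; Aue and Horv\'ath, 2011; Aknouche, 2013; Hill and
Peng, 2014; Horv\'ath and Trapani, 2021). In the nonstationary case the weighted
regressor $Y_t^2/(1+Y_t^2)$ simply tends to one in probability. For an order
$p\ge2$, its analogue depends on the direction of $(Y_t,\dots,Y_{t-p+1})$, which
keeps moving. Chan and Ng (2009) treat explosive GARCH models of higher order,
where the matrices are nonnegative. No published result for RCAR($p$) models
seems to cover all regimes.

The second approach restricts the coefficients. In the random multiplication
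integer-valued auto-regression (RMINAR) of Aknouche {\it et al.} (2023), they are
independent integers, each equal to zero with positive probability. This
condition, called \textbf{A0}, makes the model stationary for all parameter
values. The authors deduce that a four-stage weighted least squares estimator
(4SWLSE) is asymptotically normal everywhere, for every order, under moment
conditions on the inputs.

This raises the question of whether stationarity is needed at all. The RMINAR
model also shows what a general answer has to allow. The inputs have no density,
so smoothing arguments are unavailable. The companion matrices can be singular,
so they act discontinuously on directions and can annihilate the leading part of
the state.

This paper answers the question under mild algebraic conditions, which exclude a
deterministic factor in the lag polynomial, a purely seasonal lag structure and a
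deterministic fixed point. The results are as follows.

i) The sample averages that enter WLS converge to nonrandom limits in every
regime, even when the law of the inputs drifts with the sample size, except in
one family of models. In that family the coefficient vector takes two values, and
the two rescaled companion matrices generate a finite group. With independent
centered innovations, the nonstationary members of the family are exactly the
models where the law of large numbers fails (Theorems
\ref{th:class}--\ref{th:sharp}).

ii) When the innovation mean is known, the usual Wald ellipsoid has the correct
asymptotic coverage uniformly over a class defined only by moment bounds. The
class contains stationary, critical and explosive models, both discrete and
continuous (Theorem \ref{th:wls} and Corollary \ref{cor}).

iii) For independent nondegenerate inputs with four moments and $p\ge2$, the
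4SWLSE of the coefficient means and variances, with truncated weights, is
asymptotically normal without \textbf{A0}, integrality or stationarity (Theorem
\ref{th:four}). Here the intercept is unknown and the law of the inputs is fixed.

The closest probabilistic work concerns stationary measures on projective space.
For invertible matrices see Furstenberg (1963), Guivarc'h and Raugi (1985),
Benoist and Quint (2014) and Aoun and Sert (2023). For singular matrices,
P\'eneau (2024) proves uniqueness and exponential mixing, assuming strong
irreducibility and proximality, and Duarte {\it et al.} (2025) study dimension
two. Aoun {\it et al.} (2024) prove recurrence for several classes of critical
affine recursions. In the present setting strong irreducibility can fail, and the
main task is to decide when proximality holds. Groups generated by two invertible
companion matrices are the hypergeometric groups of Beukers and Heckman (1989).
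Theorem \ref{th:class} concerns semigroups generated by any number of companion
matrices, singular ones included.

Section \ref{s2} classifies random companion matrices. Section \ref{s3} gives
the ergodic theorem, and Section \ref{s4} applies it to estimation. Section
\ref{s5} contains examples and Section \ref{s6} concludes. All proofs are in the
appendices.

\section{Random companion matrices: regular versus exceptional}\label{s2}

This section fixes the notation and determines when the direction of the state
has at most one stationary distribution.

\subsection{The model and its directions}

The RCAR($p$) model is
\begin{equation}\label{model}
Y_t=\sum_{i=1}^p\Phi_{it}Y_{t-i}+\eps_t,\qquad t\ge1,
\end{equation}
where $\Phi_t=(\Phi_{1t},\dots,\Phi_{pt})'$ and the inputs $(\eps_t,\Phi_t)$ are
iid. Their components are real and may be dependent. With
$X_t=(Y_t,\dots,Y_{t-p+1})'$, the model becomes
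\begin{equation}\label{vec}
X_t=A_tX_{t-1}+\Xi_t .
\end{equation}
Here $\Xi_t=\eps_t\mathbf e_1$, with $\mathbf e_j$ the $j$th coordinate vector.
The companion matrix $A_t$ has first row $\Phi_t'$, ones on the subdiagonal and
zeros elsewhere.

Several results hold for any recursion \eqref{vec} in $\R^d$ with iid inputs
$(A_t,\Xi_t)$, whose law is denoted by $\mu$. Throughout, the inputs have finite
second moments and are independent of $X_0$. Put
\[
\Pi_t=A_t\cdots A_1,\qquad
\gamma=\lim_{t\to\infty}\tfrac1t\log\|\Pi_t\|\in[-\infty,\infty)\quad\text{a.s.}
\]
The regimes $\gamma<0$, $\gamma=0$ and $\gamma>0$ are called stationary, critical
and explosive.

Let $\cA$ be the support of $A_1$. It is \emph{irreducible} if its only common
invariant subspaces are $\{0\}$ and $\R^d$. Let $\Pj^{d-1}$ be the compact space
of lines through the origin of $\R^d$. A probability $\nu$ on $\Pj^{d-1}$ is a
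\emph{stationary measure} if, for $\ell\sim\nu$ independent of $A_1$, the image
$A_1\ell$ is a.s.\ nonzero and has law $\nu$. Consider two conditions.

\medskip\noindent
\textbf{A1:} $\cA$ is irreducible, and no $x\in\R^d$ satisfies $A_1x+\Xi_1=x$ a.s.

\noindent
\textbf{A2:} If $\gamma\ge0$, there is at most one stationary measure.

\medskip
Under \textbf{A1} no proper affine subspace is invariant. By Bougerol and Picard
(1992, Theorem 2.5), a causal strictly stationary solution then exists if and
only if $\gamma<0$.

\subsection{The classification}

For model \eqref{model}, let $\mathcal P$ be the set of polynomials
$z^p-a_1z^{p-1}-\dots-a_p$ with $(a_1,\dots,a_p)'$ in the support of $\Phi_t$.
The lag $i$ is \emph{active} if $\PP(\Phi_{it}\ne0)>0$.

\medskip\noindent
\textbf{A3:} No complex number is a root of every member of $\mathcal P$, and the
active lags have greatest common divisor one.

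\medskip
A model of order $p\ge2$ is \emph{exceptional with radius} $\rho>0$ if $\cA$
consists of two matrices $A,B$ such that $A/\rho$ and $B/\rho$ generate a finite
subgroup of $GL_p(\R)$. In that case $\gamma=\log\rho$.

\begin{theo}\label{th:class}
Consider model \eqref{model} with $p\ge2$ under \textbf{A3}. Then $\cA$ is
irreducible, and there is more than one stationary measure if and only if the
model is exceptional. In an exceptional model the roots of the two polynomials
are simple, lie on the circle $|z|=\rho$, and alternate along it.
\end{theo}
\begin{proof} See Appendix A. \end{proof}

\begin{rem}
i) Under \textbf{A3}, condition \textbf{A2} holds as soon as $\Phi_t$ takes three
values or $\Phi_{pt}$ can vanish.

ii) In an exceptional model the roots are $\rho$ times roots of unity. There are
thus countably many exceptional pairs up to scaling. The finite groups in
question were classified by Beukers and Heckman (1989).

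iii) If the condition on the active lags is dropped, Lemmas \ref{l:unique} and
\ref{l:compact} still give \textbf{A2} whenever two members of $\cA$ have
different spectral radii. This covers $Y_t=\Phi_{pt}Y_{t-p}+\eps_t$ with
$|\Phi_{pt}|$ nonconstant.
\end{rem}

The next result gives two sufficient conditions that are easy to check.

\begin{proposition}\label{p:suff}
Conditions \textbf{A1} and \textbf{A2} hold in each of the following cases.

i) Model \eqref{model}, when $(\eps_t,\Phi_t)$ has a nonsingular covariance
matrix.

ii) The $m$-variate version of \eqref{model}, written as \eqref{vec} with $d=mp$,
when all entries of the matrices $\Phi_{it}$ and of the vector $\eps_t$ are
independent and nondegenerate.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\section{Ergodicity without stationarity}\label{s3}

This section states the law of large numbers, shows that its exceptions are
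real, and describes the regimes of the RMINAR model.

\subsection{The ergodic theorem}

Put $\cY_t=(1,X_t')'$ and identify $X_t$ with the line $\R\cY_t\in\Pj^d$. Then
$\Pj^d$ is the union of $\R^d$ and a copy of $\Pj^{d-1}$ at infinity. A ratio of
two forms of the same degree in $y=(y_0,x')'$ is continuous on $\Pj^d$ when its
denominator is positive for $y\neq0$. All the limiting matrices of Section
\ref{s4} are integrals of such ratios.

In the next theorem, the sample of size $n$ may have its own input law $\mu_n$.

\begin{theo}\label{th:lln}
Let $\mu$ satisfy \textbf{A1} and \textbf{A2}. Let $\mu_n\to\mu$ weakly, with
bounded second moments, and let the initial values form a tight sequence. Then,
for every continuous $f$ on $\Pj^d$,
\begin{equation}\label{lln}
\frac1n\sum_{t=1}^nf(X_{t-1})\longrightarrow\nu(f)\quad\text{in probability.}
\end{equation}
If $\gamma<0$ under $\mu$, then $\nu$ is the law of the stationary solution. If
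$\gamma\ge0$, a stationary measure exists, and $\nu$ is that measure placed at
infinity.
\end{theo}
\begin{proof} See Appendix B. \end{proof}

Combined with Theorem \ref{th:class}, this gives one half of the following
equivalence.

\begin{theo}\label{th:sharp}
Consider model \eqref{model} with $p\ge2$ under \textbf{A3}, with $\eps_t$
centered, nondegenerate and independent of $\Phi_t$. The following are
equivalent.

i) There is a probability $\nu$ on $\Pj^p$ such that \eqref{lln} holds for every
continuous $f$ and every initial value.

ii) The model is not exceptional with a radius $\rho\ge1$.
\end{theo}
\begin{proof} See Appendix B. \end{proof}

\subsection{Independent inputs and the RMINAR model}

The next condition keeps the independence structure of the additive RMINAR model
but drops \textbf{A0} and integrality.

\medskip\noindent
\textbf{A4:} The variables $\eps_t,\Phi_{1t},\dots,\Phi_{pt}$ are independent and
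nondegenerate. If $p=1$, then also $\PP(|\Phi_{1t}|=1)<1$.

\begin{proposition}\label{p:reg}
Consider model \eqref{model} under \textbf{A4}.

i) If $\gamma>0$, then $\liminf_t\frac1t\log|X_t|\ge\gamma$ a.s., for every
initial value.

ii) If $\gamma=0$, then $\liminf_t\|\Pi_t\|=0$ a.s.

iii) Suppose the coefficients are integer-valued. If some finite product of
members of $\cA$ is zero, then $\gamma=-\infty$. Otherwise $\gamma>0$.
\end{proposition}
\begin{proof} See Appendix B. \end{proof}

Part iii) is the exact form of everywhere stationarity. Under \textbf{A4}, an
integer-valued model has no critical regime, and its stationarity depends only on
the supports of the coefficients. Condition \textbf{A0} is one way of producing a
zero product.

\section{WLS estimation}\label{s4}

This section first gives a uniform result for a one-stage estimator and then
treats the four-stage estimator with an unknown intercept. Write $\phi=\E\Phi_t$
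and
\[
\eta_t=(\eps_t-\E\eps_t,\ \Phi_t'-\phi')',\qquad e_t=\eta_t'\cY_{t-1},
\]
so that $e_t$ is the one-step prediction error.

\subsection{Uniform inference}

In this subsection $Y_t$ may be any coordinate of a recursion \eqref{vec}, with
$\Phi_t'$ and $\eps_t$ the corresponding rows of $A_t$ and $\Xi_t$. Multivariate
models are thus covered equation by equation. Assume $\E\eps_t=0$. A known mean
can be subtracted from the response without changing the proofs. With
$w_t=(1+|X_{t-1}|^2)^{-1}$, define
\begin{gather*}
\widehat\Gamma_n=\frac1n\sum_{t=1}^nw_tX_{t-1}X_{t-1}',\qquad
\widehat\phi_n=\widehat\Gamma_n^{-1}\frac1n\sum_{t=1}^nw_tX_{t-1}Y_t,\\
\widehat\Omega_n=\frac1n\sum_{t=1}^n
w_t^2(Y_t-\widehat\phi_n'X_{t-1})^2X_{t-1}X_{t-1}'.
\end{gather*}
In the coordinates $y=(y_0,x')'$, let
\[
\Gamma=\nu\Big(\frac{xx'}{|y|^2}\Big),\qquad
\Omega=\nu\Big(\frac{y'\V(\eta_1)y}{|y|^4}\,xx'\Big).
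\]

\begin{theo}\label{th:wls}
In the setting of Theorem \ref{th:lln}, suppose that $\eps_t$ is centered under
each $\mu_n$ and that the moments of order $2+\delta$ of $\mu_n$ are bounded for
some $\delta>0$. Let $\phi_n$ be the mean of $\Phi_t$ under $\mu_n$. Then
$\Gamma$ is nonsingular, $(\widehat\Gamma_n,\widehat\Omega_n)\to(\Gamma,\Omega)$
in probability, and
\[
\sqrt n(\widehat\phi_n-\phi_n)\toD\cN(0,\Gamma^{-1}\Omega\Gamma^{-1}).
\]
\end{theo}

Define the Wald statistic
\[
W_n=n(\widehat\phi_n-\phi)'\,\widehat\Gamma_n\widehat\Omega_n^{-1}
\widehat\Gamma_n\,(\widehat\phi_n-\phi),
\]
with $W_n=\infty$ if either matrix is singular.

\begin{cor}\label{cor}
Fix $p\ge1$ and $c,C,\delta>0$. Let $\mathcal K$ be the class of all models
\eqref{model} with
\[
\E\eps_t=0,\qquad \V(\eta_t)\ge cI,\qquad
\E|(\eps_t,\Phi_t')|^{2+\delta}\le C,\qquad |X_0|\le C .
\]
Then
\[
\lim_{n\to\infty}\ \sup_{\mathcal K}\ \sup_{s\in\R}
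\big|\PP(W_n\le s)-\PP(\chi^2_p\le s)\big|=0 .
\]
\end{cor}
\begin{proof} See Appendix C for both results. \end{proof}

The class $\mathcal K$ involves no condition on $\gamma$. No preliminary test of
stationarity is therefore needed, however close the model is to the boundary.

\subsection{The four-stage estimator}

Return to model \eqref{model} under \textbf{A4}. Put
\[
\theta_0=(\E\eps_t,\phi')',\qquad
\Lambda_0=(\V\eps_t,\V\Phi_{1t},\dots,\V\Phi_{pt})'.
\]
Let $\cZ_t$ be the vector of squared coordinates of $\cY_t$, and let
$V_t(\Lambda)=\cZ_{t-1}'\Lambda$. Define
\begin{align*}
\theta_n(\Lambda)&=\Big(\sum_{t=1}^n\frac{\cY_{t-1}\cY_{t-1}'}{V_t(\Lambda)}\Big)^{-1}
\sum_{t=1}^n\frac{\cY_{t-1}Y_t}{V_t(\Lambda)},\\
\Lambda_n(\theta,\Lambda)&=\Big(\sum_{t=1}^n\frac{\cZ_{t-1}\cZ_{t-1}'}{V_t^2(\Lambda)}\Big)^{-1}
\sum_{t=1}^n\frac{\cZ_{t-1}(Y_t-\theta'\cY_{t-1})^2}{V_t^2(\Lambda)} .
\end{align*}
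Fix $\Lambda_*$ and a nondegenerate compact box $\cL\subset(0,\infty)^{p+1}$
containing $\Lambda_*$ and $\Lambda_0$. The four stages are
\[
\widehat\theta_{1n}=\theta_n(\Lambda_*),\quad
\widehat\Lambda_{1n}=\Lambda_n(\widehat\theta_{1n},\Lambda_*),\quad
\widehat\theta_{2n}=\theta_n(\widetilde\Lambda_{n}),\quad
\widehat\Lambda_{2n}=\Lambda_n(\widehat\theta_{2n},\widetilde\Lambda_{n}),
\]
where $\widetilde\Lambda_n$ is the point of $\cL$ nearest to
$\widehat\Lambda_{1n}$. This truncation keeps the weights positive. It is the
only change to the estimator of Aknouche {\it et al.} (2023).

With $z$ the vector of squared coordinates of $y$, put
\begin{align*}
J_1(\Lambda)&=\nu\Big(\frac{yy'}{z'\Lambda}\Big), &
K_1(\Lambda)&=\nu\Big(\frac{z'\Lambda_0}{(z'\Lambda)^2}\,yy'\Big),\\
J_2(\Lambda)&=\nu\Big(\frac{zz'}{(z'\Lambda)^2}\Big), &
K_2(\Lambda)&=\nu\Big(\frac{\V((\eta_1'y)^2)}{(z'\Lambda)^4}\,zz'\Big).
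\end{align*}
The \emph{retained coordinates} are all $p+1$ coordinates if $\gamma<0$. If
$\gamma\ge0$, they are the last $p$, which belong to the coefficients.

\begin{theo}\label{th:four}
Consider model \eqref{model} under \textbf{A4}, with finite fourth moments, any
initial value and any $\gamma$. Restrict the estimators, the parameters and the
matrices $J_i,K_i$ to the retained coordinates. Then $J_1,J_2$ are nonsingular
and, with $\Sigma_i=J_i^{-1}K_iJ_i^{-1}$,
\begin{align*}
&\text{i) }\sqrt n(\widehat\theta_{1n}-\theta_0)\toD\cN(0,\Sigma_1(\Lambda_*)), &
&\text{ii) }\sqrt n(\widehat\theta_{2n}-\theta_0)\toD\cN(0,J_1(\Lambda_0)^{-1}),\\
&\text{iii) }\sqrt n(\widehat\Lambda_{1n}-\Lambda_0)\toD\cN(0,\Sigma_2(\Lambda_*)), &
&\text{iv) }\sqrt n(\widehat\Lambda_{2n}-\Lambda_0)\toD\cN(0,\Sigma_2(\Lambda_0)).
\end{align*}
\end{theo}
\begin{proof} See Appendix C. \end{proof}

The estimator is computed in the same way in every regime. When $\gamma\ge0$,
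nothing is claimed about the estimates of the innovation mean and variance. The
proof shows that they do not affect the limits of the other coordinates.

\section{Illustrations}\label{s5}

In the following examples the innovation is nondegenerate and independent of the
coefficients.

\medskip\noindent\textbf{Example 5.1} \textit{RMINAR models without} \textbf{A0}.
Let $p=2$, with independent nondegenerate coefficients.

i) Let $\Phi_{1t}\in\{1,2\}$ and $\Phi_{2t}\in\{-1,0\}$. The successive first
rows $(1,0)$, $(1,-1)$, $(1,0)$ send $(x_1,x_2)$ to $(x_1,x_1)$, then $(0,x_1)$,
then $(0,0)$. The model is stationary although \textbf{A0} fails.

ii) Let $\Phi_{1t},\Phi_{2t}\in\{1,2\}$. The model is explosive and Theorem
\ref{th:four} applies. Now give each coefficient an atom of mass $1/n$ at zero.
Every model in this sequence satisfies \textbf{A0}. By Theorem \ref{th:lln}, its
sample averages nevertheless converge to those of the explosive model.

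\medskip\noindent\textbf{Example 5.2} \textit{Random unit roots with a Gaussian
limit}. Let $\eps_t$ be centered and $0<q<1$. Let $Y_t=Y_{t-1}+\eps_t$ with
probability $q$, and $Y_t=-Y_{t-2}+\eps_t$ otherwise. The polynomials $z^2-z$ and
$z^2+1$ both have a root of modulus one, and $\gamma=0$. One matrix is singular,
so the model is not exceptional. The measure $\nu$ gives masses $1/(2-q)$ and
$(1-q)/(2-q)$ to the lines through $(1,1)$ and $(1,-1)$. In particular, strong
irreducibility fails. Theorem \ref{th:wls} gives
\[
\sqrt n(\widehat\phi_n-\phi)\toD
\cN\Big(0,\ q(1-q)(2-q)\begin{pmatrix}1&1\\1&1\end{pmatrix}\Big).
\]

\medskip\noindent\textbf{Example 5.3} \textit{Integer-valued exceptions}.

i) For $p\ge2$, choose at random between
\[
Y_t=Y_{t-p}+\eps_t\qquad\text{and}\qquad Y_t=-(Y_{t-1}+\dots+Y_{t-p})+\eps_t .
\]
Both matrices permute the $p+1$ numbers $x_1,\dots,x_p,-\sum_ix_i$. The model
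satisfies \textbf{A3} and is exceptional with radius one.

ii) Another such pair is $z^8+z^7-z^5-z^4-z^3+z+1$ and $(z+1)(z^2+z+1)(z^5-1)$,
whose group is the Weyl group of type $E_8$ (Beukers and Heckman, 1989). It
corresponds to Chebyshev's integer ratio $(30k)!\,k!/((15k)!\,(10k)!\,(6k)!)$.
Bober (2009) describes this correspondence and lists the ratios that arise.

\section{Conclusion}\label{s6}

Gaussian inference on the coefficients of an RCAR model needs a nonrandom
long-run distribution for the state in projective space. Stationarity is one
source of such a distribution. Under \textbf{A3}, and in the absence of a fixed
point, the randomness of the coefficients supplies one in the other regimes,
unless the model comes from a finite hypergeometric group.

Two questions are left open. Uniformity has been proved only when the innovation
mean is known. Also, the classification excludes a deterministic factor in the
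lag polynomial. Some restriction of that kind is unavoidable, since such factors
include ordinary unit roots, but stable factors might be admissible.

\begin{appendices}

\section{Proof of Theorem \ref{th:class} and Proposition \ref{p:suff}}

Let $T$ be the set of finite products of members of $\cA$, including the
identity. Let $S$ be the closure of $\{cg:c\in\R,\ g\in T\}$, which is a
semigroup. The first lemma adapts the martingale argument of Furstenberg (1963)
and Guivarc'h and Raugi (1985) to singular matrices. For the strongly irreducible
case see also P\'eneau (2024).

\begin{lemma}\label{l:unique}
Suppose that $\cA$ is irreducible and that $S$ contains a matrix of rank one.

i) There is at most one stationary measure.

ii) Suppose also that a stationary measure exists, and that no set
$\{g'\xi:g\in T\}$ with $\xi\ne0$ lies in a finite union of proper subspaces.
Then a.s.\ all limit points of $A_1\cdots A_t/\|A_1\cdots A_t\|$ have rank one
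and the same range.
\end{lemma}

\begin{proof}
Let $\nu$ be stationary. For a matrix $H$, let $H\nu$ be the image under $H$ of
the restriction of $\nu$ to the lines outside $\ker H$. For continuous $f\ge0$,
the map $H\mapsto H\nu(f)$ is unchanged by nonzero scaling. By Fatou's lemma it
is lower semicontinuous.

Put $G_t=A_1\cdots A_t$. The probabilities $G_t\nu$ form a martingale, so they
converge weakly a.s.\ to a random probability $\nu_\omega$ with mean $\nu$.
Orthogonality of martingale increments gives
\[
\sum_t\E\big(G_{t+k}\nu(f)-G_t\nu(f)\big)^2\le k\|f\|_\infty^2 .
\]
Hence a.s.\ $G_tg\nu\to\nu_\omega$ for every $k$ and almost every $g$ under the
law of $G_k$. Let $L$ be any limit point of $G_t/\|G_t\|$. Lower semicontinuity
gives
\begin{equation}\label{dom}
Lg\nu\le\nu_\omega
\end{equation}
for these $g$. The set of $g$ satisfying \eqref{dom} is closed and stable under
scaling, so it contains $S$.

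Let $\pi=x\xi'\in S$ have rank one. The span of the support of $\nu$ is
invariant, so $\nu(\ker\pi)<1$. Apply \eqref{dom} to $g\pi$ with $g\in T$.
Whenever $Lgx\ne0$, the line $\R Lgx$ is an atom of $\nu_\omega$ of mass at least
$1-\nu(\ker\pi)$. Such a $g$ exists by irreducibility.

i) If there were two stationary measures, the normalized positive and negative
parts of their difference would be mutually singular stationary measures. Their
martingale limits would a.s.\ be mutually singular. But both limits have the atom
$\R Lgx$, which is a contradiction.

ii) Choose $g_1,\dots,g_{2d}\in T$ successively so that any $d$ of the vectors
$g_i'\xi$ are independent. A line lies in at most $d-1$ of the hyperplanes
$\ker(\pi g_i)$, so one of them has mass less than $1/2$. Replace $\pi$ by the
corresponding $\pi g_i$. Every nonzero $Lgx$ now spans an atom of mass greater
than $1/2$, so all these lines coincide. The result follows because the vectors
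$gx$ span $\R^d$.
\end{proof}

It remains to study the case where the least rank $r$ of a nonzero member of $S$
is at least two. Fix $F_0\in S$ of rank $r$, let $E$ be its range, and put
$\cF=\{F_0g:g\in S\}$. If $\cA$ is irreducible, the members of $\cF$ have trivial
common kernel and the spaces $hE$, $h\in S$, span $\R^d$. The first assertion
below is a standard device for matrix semigroups (see Radjavi and Rosenthal,
2000).

\begin{lemma}\label{l:rank}
Suppose that $\cA$ is irreducible and $r\ge2$. There is an inner product on $E$
for which every $F|_E$, $F\in\cF$, is a multiple of an isometry. Moreover, let
$g$ and $g-uv'$ belong to $S$, let $F\in\cF$ satisfy $Fu\ne0$, and let $W=hE$
with $h\in S$. Then either $v'y=0$ for all $y\in W$, or
\begin{equation}\label{refl}
v'y=\frac{2\langle Fgy,Fu\rangle}{|Fu|^2}\quad\text{for all }y\in W .
\end{equation}
\end{lemma}

\begin{proof}
The closure $K$ of $\{F|_E:F\in\cF\}$ is a semigroup stable under scaling. If
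$N\in K$, then $NF_0\in S$, so $N$ is zero or invertible. Hence
$\{N\in K:|\det N|=1\}$ is bounded, since otherwise a normalized limit would be
nonzero and singular. This set is nonempty by irreducibility. It is a compact
semigroup of invertible maps, hence a compact group, and so it preserves an inner
product.

Suppose that $v'h$ is not zero on $E$. The maps $Fgh$ and $F(g-uv')h$ agree on
$E\cap\ker(v'h)$, which is nonzero because $r\ge2$. They therefore scale lengths
in $E$ by the same factor. Thus $|Fgy-(v'y)Fu|^2=|Fgy|^2$ on $W$. Expanding gives
\eqref{refl} where $v'y\neq0$, and then on all of $W$ by continuity.
\end{proof}

The next lemma shows that a companion family with $r\ge2$ generates, after
scaling, a semigroup of constant spectral radius in the sense of Protasov and
Voynov (2017).

\begin{lemma}\label{l:compact}
Consider model \eqref{model}, and suppose that $\mathcal P$ has no common root.
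Then $\cA$ is irreducible and contains an invertible matrix. If $r\ge2$, there is
$\rho>0$ such that $\|g\|\asymp\rho^n$ uniformly over all $n$ and all products
$g$ of $n$ members of $\cA$. In that case $\{(A/\rho)^n:n\in\mathbb Z\}$ is
bounded for every invertible $A\in\cA$.
\end{lemma}

\begin{proof}
Any two members of $\cA$ differ by a matrix $\mathbf e_1v'$, and $\mathbf e_1$ is
a cyclic vector for each of them. Let $W\ne\{0\}$ be invariant. If all members of
$\cA$ agreed on $W$, they would share an eigenvalue. So $\mathbf e_1\in W$, and
$W=\R^p$. Some member is invertible because zero is not a common root.

Suppose $r\ge2$. Let $\cU$ be the smallest finite union of subspaces containing
all the spaces $hE$, $h\in S$. It exists because finite unions of subspaces are
stable under intersection and satisfy the descending chain condition. Minimality
gives $g\cU\subset\cU$ for $g\in T$. The chain condition gives equality when $g$
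is invertible.

For $A,B=A-\mathbf e_1v'\in\cA$ and $F\in\cF$,
\[
|FAy|^2-|FBy|^2=(v'y)\big(2\langle FAy,F\mathbf e_1\rangle-(v'y)|F\mathbf e_1|^2\big).
\]
By Lemma \ref{l:rank} this vanishes on every $hE$. It is a product of two linear
forms, so it vanishes on $\cU$. Changing one factor at a time shows that, for
$y\in\cU$, the number $|Fgy|$ is the same for all products $g$ of length $n$.

Choose finitely many $F_i\in\cF$ with trivial common kernel, and put
$|y|_*=\sum_i|F_iy|$. For $y\in\cU$, the norm $|gy|_*$ depends on $g$ only
through its length. Since $\cU$ spans $\R^p$, the closed set $\cA$ is bounded.
Barabanov's (1988) theorem states that a compact irreducible set $\cA$ admits a
norm $|\cdot|_\circ$ and a number $\rho>0$ such that
$\max_{B\in\cA}|By|_\circ=\rho|y|_\circ$ for all $y$. Equivalence of norms now
yields
\[
|gy|\asymp\rho^n|y|\qquad(y\in\cU,\ g\text{ of length }n).
\]
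This gives $\|g\|\asymp\rho^n$. If $A$ is invertible, then $A\cU=\cU$, so the
estimate also holds for negative powers of $A$.
\end{proof}

Assume now \textbf{A3} and $r\ge2$. Replacing each $P(z)$ by $\rho^{-p}P(\rho z)$
conjugates $\cA/\rho$ to a companion family that again satisfies \textbf{A3}.
Thus one may take $\rho=1$. Then $\overline T$ is compact. It contains the
inverse of each invertible member of $\cA$, because the closure of the positive
powers of that member is a compact group.

Fix an invertible $A\in\cA$. For $B=A-\mathbf e_1v_B'\in\cA$ and
$k\in\mathbb Z$, put
\[
u_k=A^k\mathbf e_1,\qquad w_{B,k}'=v_B'A^{-k-1},\qquad
R_{B,k}=A^kBA^{-k-1}=I-u_kw_{B,k}'\in\overline T .
\]
Any $p$ consecutive vectors $u_k$ form a basis. The number $w_{B,i}'u_j$ depends
only on $B$ and $j-i$. Let
\[
D=\{n\ge1:\ w_{B,0}'u_n\ne0\text{ for some }B\in\cA\}.
\]

\begin{lemma}\label{l:nosing}
Under \textbf{A3}, if $r\ge2$, then $\gcd D=1$ and every member of $\cA$ is
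invertible.
\end{lemma}

\begin{proof}
a) Let $P_B$ be the characteristic polynomial of $B$. For large $|z|$,
\[
\frac{P_B(z)}{P_A(z)}=1+v_B'(zI-A)^{-1}\mathbf e_1
=1+\sum_{n\ge1}(w_{B,0}'u_n)z^{-n}.
\]
Suppose that $k\ge2$ divides every element of $D$. All these ratios are then
invariant under $z\mapsto\zeta z$, where $\zeta$ is a primitive $k$th root of
unity. Their least common denominator is $P_A$, because there is no common root.
Hence $P_A(\zeta z)$ is a multiple of $P_A(z)$, and $P_A(0)\ne0$ shows that the
two are equal. Every $P_B$ is therefore a polynomial in $z^k$. So $k$ divides all
active lags, contrary to \textbf{A3}.

\smallskip
b) Suppose that $C\in\cA$ is singular. Then $w_{C,j}'u_j=1$, so $R_{C,j}u_j=0$
for all $j$. Write $i\sim j$ if $Fu_i\wedge Fu_j=0$ for every $F\in\cF$. The
first step is to prove
\begin{equation}\label{par}
w_{B,i}'u_j\ne0\ \Longrightarrow\ i\sim j .
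\end{equation}

Choose $W=hE$ on which $w_{C,j}'$ is not zero. By minimality of $r$, the space
$W$ has dimension $r$, and each $F\in\cF$ is zero or injective on $W$. Put
\[
W_0=W\cap\ker w_{C,j}',\qquad \widetilde W=R_{C,j}W .
\]
Then $W_0\subset W\cap\widetilde W$ and $u_j\in W+\widetilde W$. Lemma
\ref{l:rank}, applied to $I$ and $R_{C,j}$, shows that $Fu_j\perp FW_0$ for every
$F\in\cF$. It also shows that $F|_W\ne0$ whenever $Fu_j\ne0$, in which case
$FW_0$ is a hyperplane of $E$. To prove \eqref{par} it therefore suffices to show
that $Fu_i\perp FW_0$ for every $F$.

Suppose this fails for some $F$, and put $\widetilde F=FR_{C,j}$. Then
$\widetilde Fu_j=0$ and $\widetilde F=F$ on $W_0$. Also $\widetilde Fu_i-Fu_i$ is
a multiple of $Fu_j$. Hence $\widetilde Fu_i$ is not orthogonal to
$\widetilde FW_0$. The linear form
\[
\lambda(y)=2\langle\widetilde Fy,\widetilde Fu_i\rangle/|\widetilde Fu_i|^2
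\]
is thus not zero on $W_0$, and $\lambda(u_j)=0$. By Lemma \ref{l:rank}, applied
to $I$ and $R_{B,i}$, the form $w_{B,i}'$ equals either $0$ or $\lambda$ on each
of $W$ and $\widetilde W$. Both spaces contain $W_0$, so the same alternative
holds on both, and hence on their sum. Either alternative gives
$w_{B,i}'u_j=0$. This contradiction proves \eqref{par}.

\smallskip
c) Suppose that $j\sim0$ and $\beta=w_{B,i}'u_j\ne0$, and put
$\alpha=w_{B,i}'u_0$. Apply the relation $j\sim0$ to $FR_{B,i}$, and then use
$j\sim0$ and \eqref{par} for $F$. This gives
\[
0=(Fu_j-\beta Fu_i)\wedge(Fu_0-\alpha Fu_i)=-\beta\,Fu_i\wedge Fu_0 .
\]
So $j\sim0$ implies $j-n\sim0$ for every $n\in D$. Since $0\sim0$ and $\gcd D=1$,
it follows that $-n\sim0$ for all large $n$. The corresponding vectors $u_{-n}$
span $\R^p$. Any $F\in\cF$ with $Fu_0\ne0$ then has rank one, which contradicts
$r\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
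Irreducibility is part of Lemma \ref{l:compact}. In an exceptional model, the
uniform law on any orbit of lines is stationary. As $p\ge2$, there are infinitely
many orbits.

Conversely, suppose that there are two stationary measures. By Lemma
\ref{l:unique}, $r\ge2$. Normalize to $\rho=1$ as above. By Lemma \ref{l:nosing},
$\overline T$ is a compact group. Choose an invariant inner product on $\R^p$ for
which $\mathbf e_1$ has length one. For $B\ne A$, the map $BA^{-1}$ is orthogonal
and $I-BA^{-1}$ has range $\R\mathbf e_1$. So $BA^{-1}$ is the reflection along
$\mathbf e_1$. Hence $\cA=\{A,B\}$, the map $R_{B,k}$ is the reflection along
$u_k$, and $w_{B,i}'u_j=2\langle u_i,u_j\rangle$.

Let $H$ be the group generated by these reflections. An $H$-invariant subspace
either contains $u_k$ or is orthogonal to it. Since $\gcd D=1$, the graph on
$\mathbb Z$ that joins $i$ and $j$ when $\langle u_i,u_j\rangle\ne0$ is
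connected. The same alternative therefore holds for all $k$, and $H$ is
irreducible.

An infinite irreducible subgroup of $O(p)$ generated by reflections is dense in
$O(p)$ (Eaton and Perlman, 1977). If $H$ were infinite, then $\overline T=O(p)$.
The Ces\`aro averages of the laws of $\Pi_t$ would converge to Haar measure, and
the only stationary measure would be the uniform one. Thus $H$ is finite. The set
$\{u_k\}$ is then finite, so $A$ has finite order. As $A$ normalizes $H$, the
group generated by $A$ and $B$ is finite.

Finally, $A$ is orthogonal and has the cyclic vector $\mathbf e_1$, so its
eigenvalues $e^{i\vartheta_j}$ are simple. For some weights $m_j>0$,
\[
\frac{P_B(z)}{P_A(z)}
=\langle(zI+A)(zI-A)^{-1}\mathbf e_1,\mathbf e_1\rangle
=\sum_{j=1}^pm_j\frac{z+e^{i\vartheta_j}}{z-e^{i\vartheta_j}} .
\]
At $z=e^{i\vartheta}$ this equals $-i\sum_jm_j\cot((\vartheta-\vartheta_j)/2)$,
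which has a zero between any two consecutive poles. These $p$ zeros are all the
roots of $P_B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:suff}]
In both cases a fixed point would make a nontrivial linear combination of the
inputs constant. The remaining assertions are trivial for $d=1$, so let $d\ge2$.

i) A common root $z$ would make $\sum_i\Phi_{it}\operatorname{Re}(z^{p-i})$
constant. Also, every lag is active and $\Phi_t$ takes at least three values.
Theorem \ref{th:class} applies.

ii) Fix $A\in\cA$. For each $i\le m$ and $j\le d$ there is $\delta_{ij}\ne0$ with
$A-\delta_{ij}\mathbf e_i\mathbf e_j'\in\cA$. A nonzero invariant subspace thus
contains $\mathbf e_1,\dots,\mathbf e_m$, and then equals $\R^d$ by the block
companion form. Suppose $r\ge2$, and choose $F\in\cF$ with $F\mathbf e_1\ne0$. By
\eqref{refl}, the restrictions to $E$ of all the forms $\mathbf e_j'$ are
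multiples of a single form. This forces $\dim E=1$, a contradiction. Hence $r=1$,
and Lemma \ref{l:unique} applies.
\end{proof}

\section{Proof of Theorems \ref{th:lln} and \ref{th:sharp} and Proposition
\ref{p:reg}}

The first two lemmas concern any iid $m\times m$ matrices $M_t$. Write
$N_t=M_t\cdots M_1$, and let $\sigma$ be the shift of the sequence $(M_t)$.

\begin{lemma}\label{l:escape}
Let $\mathcal V$ be a proper subspace of $\R^m$ depending measurably on $(M_t)$,
with $M_1\mathcal V\subset\mathcal V\circ\sigma$ a.s. Then
$U=\{y:\PP(y\in\mathcal V)=1\}$ is an invariant subspace, a.s.\ contained in
$\mathcal V$. If $U=\{0\}$, then for each $y$, a.s.\ on the event
$\{y\in\mathcal V\}$, one has $N_ty=0$ for some $t$.
\end{lemma}

\begin{proof}
Put $h(y)=\PP(y\in\mathcal V)$. Clearly $U$ is a subspace, and a basis of it lies
in $\mathcal V$ a.s. It is invariant because $h(y)\le\E h(M_1y)$. The span of
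$\{h\ge1-\epsilon\}$ is the same for all small $\epsilon>0$, and
$h\ge1-m\epsilon$ on that span. The span therefore equals $U$. If $U=\{0\}$, it
follows that $\sup_{y\ne0}h(y)<1$. Now
$\PP(y\in\mathcal V\mid M_1,\dots,M_t)\le h(N_ty)$, and the left side tends to
one a.s.\ on $\{y\in\mathcal V\}$.
\end{proof}

The next lemma removes the difficulty caused by the discontinuity of the action
on lines.

\begin{lemma}\label{l:weak}
Suppose that $h(\ell)=\PP(N_t\ell=0\text{ for some }t)<1$ for every line $\ell$.
Let $\ell,\tilde\ell$ be random lines with the same law $\lambda$. Let $M$ be a
copy of $M_1$, independent of $\ell$, with $M\ell\subset\tilde\ell$ a.s. Then
$\lambda$ is stationary. Moreover, a stationary measure exists.
\end{lemma}

\begin{proof}
Conditioning on the first step gives
\[
\lambda(h)=\PP(M\ell=0)+\E\big(h(\tilde\ell);M\ell\ne0\big)
=\lambda(h)+\E\big(1-h(\tilde\ell);M\ell=0\big).
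\]
Since $h<1$, it follows that $M\ell\neq0$ a.s., so $M\ell=\tilde\ell$.

For existence, let $\ell_t=M_t\ell_{t-1}$ when this is nonzero, and
$\ell_t=\ell_0$ otherwise. The relation $M\ell\subset\tilde\ell$ is closed. Any
limit point of the Ces\`aro averages of the laws of $(\ell_{t-1},M_t,\ell_t)$
therefore satisfies the hypotheses of the first part.
\end{proof}

If $\cA$ is irreducible and $\gamma>-\infty$, Lemma \ref{l:escape} with
$\mathcal V=\bigcup_t\ker\Pi_t$ shows that $h<1$ for the matrices $A_t$. The same
holds for their transposes. From now on take
\[
M_t=\begin{pmatrix}1&0\\ \Xi_t&A_t\end{pmatrix},\qquad\text{so that}\quad
\cY_t=M_t\cY_{t-1}.
\]
These matrices then also have $h<1$, because they can annihilate only lines at
infinity.

\begin{proof}[Proof of Theorem \ref{th:lln}]
The proof follows the empirical measure method of Breiman (1960). Put
$\ell_t=\R\cY_t$ and
\[
Q_n=\frac1n\sum_{t=1}^n\delta_{(\ell_{t-1},M_t,\ell_t)} .
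\]
These random measures are tight, since $\Pj^d$ is compact and $(\mu_n)$ is tight.
Let $Q$ be a limit in law along a subsequence. Almost surely, its first and third
marginals are the same measure $\lambda$, and it is carried by the closed set
$\{M\ell\subset\tilde\ell\}$. For bounded continuous $f$ and $g$, the martingale
average
\[
\frac1n\sum_{t=1}^nf(\ell_{t-1})\big(g(M_t)-\E g(M_t)\big)
\]
tends to zero in $L^2$. A countable determining family of such functions shows
that, a.s., the first two coordinates have law $\lambda\otimes\mu$ under $Q$. It
suffices to prove that $\lambda=\nu$ a.s.

a) Suppose $\gamma\ge0$. By Lemma \ref{l:weak}, $\lambda$ is stationary for
$M_t$. Finite points are mapped to finite points, and points at infinity stay at
infinity. If $\lambda(\R^d)>0$, the normalized restriction of $\lambda$ to $\R^d$
would give a causal stationary solution of \eqref{vec}. The theorem of Bougerol
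and Picard excludes this. So $\lambda$ lives at infinity and is stationary for
$A_t$. By \textbf{A2} it equals $\nu$.

b) Suppose $\gamma<0$. Choose $k$ with $\E\log\|\Pi_k\|<0$, and then $s\in(0,1)$
with $\E\|\Pi_k\|^s<1$ under $\mu$. By uniform integrability, the same
expectation under $\mu_n$ stays bounded away from one for large $n$. Hence
$\E\|\Pi_t\|^s\le C\kappa^t$ for some $\kappa<1$, and
$\E|X_t-\Pi_tX_0|^s\le C$, uniformly in $t$ and large $n$. The $X_t$ are thus
uniformly tight, so $\lambda(\R^d)=1$ a.s. Finite points are never annihilated,
so $\lambda$ is an invariant law of \eqref{vec}. That law is unique because
$\Pi_t\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The assumptions on $\eps_t$ exclude a fixed point. Under ii), Theorem
\ref{th:class} gives \textbf{A1} and \textbf{A2}, and Theorem \ref{th:lln} gives
i).

Now let the model be exceptional with finite group $G$ and radius $\rho\ge1$.
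Write $\Pi_t=\rho^tg_t$ with $g_t\in G$. Let $q$ be a positive definite
$G$-invariant quadratic form, and put
\[
H(x)=\prod_{g\in G}(\mathbf e_1'gx)^2,\qquad
f(x)=\frac{H(x)}{(1+q(x))^{|G|}},\qquad
f_\infty(x)=\frac{H(x)}{q(x)^{|G|}} .
\]
The function $f$ is $G$-invariant and extends continuously to $\Pj^p$, with the
values $f_\infty$ at infinity. Since $p\ge2$, $f_\infty$ is not constant.
Moreover $f(X_t)=f(\rho^tZ_t)$, where
\[
Z_t=\Pi_t^{-1}X_t=X_0+\sum_{s=1}^t\rho^{-s}\eps_sg_s^{-1}\mathbf e_1 .
\]

If $\rho>1$, then $Z_t\to X_0+R$ a.s., where $R$ does not depend on $X_0$.
Statement i) would give $f_\infty(X_0+R)=\nu(f)$ a.s.\ on $\{X_0+R\ne0\}$. Taking
$X_0=kx$ and $k\to\infty$ would make $f_\infty$ constant.

If $\rho=1$, the random walk $g_s^{-1}$ a.s.\ spends an asymptotic fraction
$1/|G|$ of its time at each element of $G$. Conditionally on the coefficients,
the functional central limit theorem shows that $n^{-1/2}Z_{\lfloor ns\rfloor}$
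converges to a Brownian motion $\mathcal B_s$. Its covariance is nonrandom, and
is nonsingular by irreducibility. Since $\mathcal B_s\ne0$ for almost every $s$,
\[
\frac1n\sum_{t=1}^nf(X_{t-1})\toD\int_0^1f_\infty(\mathcal B_s)\,ds .
\]
For any $x\ne0$, the path has positive probability of staying close to
$s\mapsto sx$, and the integral is then close to $f_\infty(x)$. The limit is not
constant, so i) fails.
\end{proof}

\begin{lemma}\label{l:dense}
Assume \textbf{A4}.

i) If $p\ge2$ and $x\ne0$, no nonzero polynomial vanishes on $Tx$.

ii) If $\gamma\ge0$, no nonzero form on $\R^p$ vanishes $\nu$-a.e. If $\gamma<0$,
no nonzero polynomial on $\R^p$ vanishes $\nu$-a.e.
\end{lemma}

\begin{proof}
An algebraic set that is mapped into itself by an invertible affine map is mapped
onto itself, by the descending chain condition.

i) Let $T_0$ be the semigroup generated by the invertible members of $\cA$, and
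fix one of them, $A$. The Zariski closure of $T_0x$ is invariant under the group
generated by $T_0$. Changing the $j$th coefficient of $A$, for $j<p$, gives an
invertible $B\in\cA$ with $BA^{-1}=I+\delta\mathbf e_1\mathbf e_{j+1}'$ and
$\delta\ne0$. Invariance under the integer powers of this matrix extends to all
real $\delta$. The closure is thus invariant under every $I+\mathbf e_1w'$ with
$w'\mathbf e_1=0$, and under the conjugates of these matrices by powers of $A$.
In the basis $\mathbf e_1,A\mathbf e_1,\dots,A^{p-1}\mathbf e_1$ they include all
elementary transvections. They generate $SL_p(\R)$, which is transitive on
nonzero vectors.

ii) Let $\gamma\ge0$. The case $p=1$ is trivial. For $p\geq2$, the union of the
lines in the support of $\nu$ is mapped into itself by $T$, so i) applies.

Let $\gamma<0$. Take an invertible $A\in\cA$ and two points $b_1\ne b_2$ of the
support of $\eps_t$. The Zariski closure of the support of $\nu$ is invariant
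under the group generated by the maps $x\mapsto Ax+b_i\mathbf e_1$. This group
contains the translations by $(b_1-b_2)A^k\mathbf e_1$ for all $k$. The closure
therefore contains a translate of a full lattice, and equals $\R^p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:reg}]
By the proof of Proposition \ref{p:suff} ii), \textbf{A1} holds and $S$ contains
a matrix of rank one.

i) By the multiplicative ergodic theorem for possibly singular matrices (Ruelle,
1979), a.s.\ $\lim_t\frac1t\log|N_ty|$ exists in $[-\infty,\infty)$ for every
$y$. Let $\mathcal V$ be the subspace where this limit is less than $\gamma$. It
does not contain $\{0\}\times\R^p$. By irreducibility, the space $U$ of Lemma
\ref{l:escape} meets $\{0\}\times\R^p$ only at zero. If $U\ne\{0\}$, it is an
invariant line spanned by some $(1,x')'$, and $x$ is a fixed point. So $U=\{0\}$.
Since $N_t\cY_0\ne0$ for all $t$, the lemma gives $\cY_0\notin\mathcal V$ a.s.

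ii) For $p=1$, $\log|\Pi_t|$ is a nondegenerate centered random walk, and the
claim is classical. Let $p\ge2$. By Lemmas \ref{l:weak} and \ref{l:dense}, Lemma
\ref{l:unique} ii) applies to the transposes $A_t'$. It gives a random unit
vector $\xi$ such that a.s.
\[
|\Pi_tx|/\|\Pi_t\|\longrightarrow|\xi'x|\quad\text{for all }x .
\]
The hyperplane $\mathcal V=\xi^\perp$ satisfies the hypothesis of Lemma
\ref{l:escape}, because $\|\Pi_t\|\le\|A_t\cdots A_2\|\,\|A_1\|$. The
corresponding $U$ is zero by irreducibility. Let $x_0$ be a unit vector,
independent of the inputs, whose line has law $\nu$. A.s.\ it is never
annihilated, so $\xi'x_0\ne0$ a.s.

Put $x_t=\Pi_tx_0/|\Pi_tx_0|$. Since $\nu$ is unique, the sequence
$(\R x_{t-1},A_t)$ is stationary and ergodic. Its additive functional
$L_t=\log|\Pi_tx_0|$ satisfies $L_t/t\to\gamma=0$. The increments have an
integrable positive part, so they are integrable and centered. Such sums satisfy
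$\liminf_t|L_t|=0$ a.s.\ (Atkinson, 1976). Hence $c=\liminf_t\|\Pi_t\|$ is a.s.\
finite.

Let $\omega=(A_1,A_2,\dots)$ and
\[
u(x,\omega)=\liminf_t|\Pi_tx|=c\,|\xi'x| .
\]
The event $\{u(x_0,\omega)>0\}$ is shift invariant, so $\PP(c>0)$ is zero or one.
Suppose it is one. Then
\[
\log u(x_0,\omega)=L_t+\log u(x_t,\sigma^t\omega),
\]
with all terms finite. Resample the matrices after time $t$. The change in the
left side tends to zero in probability as $t\to\infty$, as it does for any finite
measurable function of $(x_0,\omega)$. For every $t$, the change in the right
side has the law of $\log u(x_0,\omega)-\log u(x_0,\tilde\omega)$, where
$\tilde\omega$ is an independent copy of $\omega$. This difference is therefore
zero a.s.

In other words, $(c\,\xi'x)^2=(\tilde c\,\tilde\xi'x)^2$ for $\nu$-almost every
line, a.s. Lemma \ref{l:dense} gives $\tilde\xi=\pm\xi$. Thus $\mathcal V$ is
nonrandom, and so equals $U=\{0\}$. This is impossible for $p\ge2$. Hence $c=0$
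a.s.

iii) Every member of $\cA$ has positive probability. If a zero product exists, it
occurs a.s., and $\gamma=-\infty$. Otherwise $\|\Pi_t\|\ge1$ for all $t$, since
$\Pi_t$ is a nonzero integer matrix. Then $\gamma\ge0$, and ii) excludes
$\gamma=0$.
\end{proof}

\section{Proof of Theorems \ref{th:wls} and \ref{th:four} and Corollary
\ref{cor}}

\begin{proof}[Proof of Theorem \ref{th:wls} and Corollary \ref{cor}]
If $\gamma<0$, the affine span of the support of $\nu$ is invariant. If
$\gamma\ge0$, the linear span of its lines is invariant. In either case it equals
$\R^d$ by \textbf{A1}, so $\Gamma$ is nonsingular. Theorem \ref{th:lln} gives
$\widehat\Gamma_n\to\Gamma$. With probability tending to one,
\[
\sqrt n(\widehat\phi_n-\phi_n)
=\widehat\Gamma_n^{-1}\frac1{\sqrt n}\sum_{t=1}^nw_tX_{t-1}e_t .
\]
The summands are martingale differences bounded in norm by $|\eta_t|$, so
Lyapunov's condition holds. The covariance of $\eta_t$ under $\mu_n$ converges to
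its value under $\mu$. By Theorem \ref{th:lln}, the average conditional
covariance of the summands tends to $\Omega$. The martingale central limit
theorem (CLT) gives the limit law.

The matrices $w_t^2e_t^2X_{t-1}X_{t-1}'$ are bounded in $L^{1+\delta/2}$. By the
weak law for martingale differences, their average also tends to $\Omega$.
Replacing $e_t$ by the residual changes $\sqrt{w_t}\,e_t$ by at most
$|\widehat\phi_n-\phi_n|$. Hence $\widehat\Omega_n\to\Omega$.

For the corollary, the input laws in $\mathcal K$ form a weakly compact set. Each
satisfies \textbf{A1} and \textbf{A2} by Proposition \ref{p:suff} i), and has
$\Omega\ge c\Gamma$. Any sequence of models in $\mathcal K$ therefore has a
subsequence along which $W_n\toD\chi_p^2$. The limiting distribution function is
continuous, which gives the uniform statement.
\end{proof}

The proof of Theorem \ref{th:four} needs two more lemmas. Put
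$a_t=1/|\cY_{t-1}|$. The first lemma controls the interaction between the
intercept and the other regressors.

\begin{lemma}\label{l:occ}
Under \textbf{A4}, if $\gamma\ge0$, then
\[
\E\sum_{t=1}^na_t=o(n)\qquad\text{and}\qquad
\sup_n\frac{\sum_{t=1}^na_t}{\sum_{t=1}^na_t^4}<\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The first claim follows from Theorem \ref{th:lln} with $f=|y_0|/|y|$ and bounded
convergence. If $\gamma>0$, then $\sum_ta_t<\infty$ a.s.\ by Proposition
\ref{p:reg} i), and the second claim follows.

Let $\gamma=0$. By Proposition \ref{p:reg} ii), there are $m$ and $R\ge1$ such
that, with probability at least $1/2$,
\[
\min_{1\le t\le m}\|\Pi_t\|\le\tfrac18\qquad\text{and}\qquad
\max_{1\le t\le m}|X_t-\Pi_tX_0|\le\tfrac R8 .
\]
This event does not depend on $X_0$. On it, a chain started in $\{|x|\le4^jR\}$,
$j\ge1$, enters $\{|x|\le4^{j-1}R\}$ within $m$ steps. By the strong Markov
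property, such a chain enters $K=\{|x|\le R\}$ within $jm$ steps with probability
at least $2^{-j}$. From any starting point, the expected number of visits to
$\{4^{j-1}R<|x|\le4^jR\}$ before entering $K$ is therefore at most $jm2^j$.

Let $\tau=\inf\{t\ge1:X_t\in K\}$ and $\zeta=\sum_{0\le t<\tau}|\cY_t|^{-1}$. For
every starting point,
\[
\E\zeta\le C_0:=1+\sum_{j\ge1}jm2^j4^{1-j}<\infty .
\]
Expanding the square and using the Markov property gives $\E\zeta^2\le2C_0^2$.

Let $\zeta_0,\zeta_1,\dots$ be the corresponding sums over the successive
excursions, set to zero if the excursion never begins. Their conditional first
and second moments are bounded. The martingale strong law gives
\[
\sup_k\frac1{k+1}\sum_{i=0}^k\zeta_i<\infty\quad\text{a.s.}
\]
Let $k_n$ be the number of visits to $K$ at times $1,\dots,n-1$. Then
$\sum_{t\le n}a_t\le\sum_{i\le k_n}\zeta_i$, while
$\sum_{t\le n}a_t^4\ge a_1^4+k_n(1+R^2)^{-2}$. This proves the claim.
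\end{proof}

\begin{lemma}\label{l:field}
Let $m_t(\Lambda)$, $\Lambda\in\cL$, be martingale differences that are smooth in
$\Lambda$. Suppose that they and their derivatives up to order $p+1$ are bounded
by $Cb_t(1+|\eta_t|^2)$, where $b_t\in[0,1]$ is predictable and
$\E|\eta_t|^4<\infty$. Put $s_n=1+\sum_{t\le n}b_t^2$ and
$m_n^*=\sup_{\cL}|\sum_{t\le n}m_t(\Lambda)|$. Then, for some constant $C_1$,
\[
\E(m_n^{*2})\le C_1\,\E\sum_{t\le n}b_t^2,\qquad
\E(m_n^{*2}/s_n)\le C_1\log(1+n).
\]
\end{lemma}

\begin{proof}
The partial sums $\mathcal M_t$ form a martingale in the Sobolev Hilbert space of
order $p+1$ on $\cL$, whose norm dominates a multiple of the supremum norm. Given
the past, the expectation of $\|\mathcal M_t\|^2$ is at most
$\|\mathcal M_{t-1}\|^2+C_2b_t^2$. Summing gives the first bound. For the second,
divide by the predictable quantity $s_t\ge s_{t-1}$ and use
$\sum_{t\le n}b_t^2/s_t\le\log s_n$.
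\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}]
The restricted matrices $J_1,J_2$ are nonsingular by Lemma \ref{l:dense} ii).

Let $\Lambda^{(n)}\in\cL$ be random, with retained coordinates converging in
probability to those of a fixed $\Lambda\in\cL$. Put
$\widehat\theta=\theta_n(\Lambda^{(n)})$ and
$\widehat\Lambda=\Lambda_n(\widehat\theta,\Lambda^{(n)})$. It suffices to show
that their retained coordinates are asymptotically normal with covariances
$\Sigma_1(\Lambda)$ and $\Sigma_2(\Lambda)$. Indeed, the choice
$\Lambda^{(n)}=\Lambda_*$ gives i) and iii). By iii), one may then take
$\Lambda^{(n)}=\widetilde\Lambda_n$ and $\Lambda=\Lambda_0$. This gives ii) and
iv), since $K_1(\Lambda_0)=J_1(\Lambda_0)$.

\smallskip
a) Write $V_t=V_t(\Lambda^{(n)})$ and $\delta=\widehat\theta-\theta_0$. The
normal equations are
\begin{equation}\label{normal}
H\delta=M,\qquad G(\widehat\Lambda-\Lambda_0)=N+R,
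\end{equation}
where, with sums over $t\le n$,
\begin{gather*}
H=\sum\frac{\cY_{t-1}\cY_{t-1}'}{V_t},\qquad
M=\sum\frac{\cY_{t-1}e_t}{V_t},\qquad
G=\sum\frac{\cZ_{t-1}\cZ_{t-1}'}{V_t^2},\\
N=\sum\frac{\cZ_{t-1}(e_t^2-V_t(\Lambda_0))}{V_t^2},\qquad
R=\sum\frac{\cZ_{t-1}\big((\delta'\cY_{t-1})^2-2e_t\,\delta'\cY_{t-1}\big)}{V_t^2}.
\end{gather*}

Uniformly on $\cL$, $V_t\asymp a_t^{-2}$. Also $|e_t|\le|\eta_t|/a_t$.
Differentiating a negative power of $V_t$ in a coordinate of $\Lambda$ multiplies
it by a bounded factor. For the first coordinate that factor is $O(a_t^2)$.

Theorem \ref{th:lln}, these derivative bounds and Lemma \ref{l:occ} give
$H/n\to J_1(\Lambda)$ and $G/n\to J_2(\Lambda)$ in probability. Apply Lemma
\ref{l:field} to the first derivatives of $M$ and $N$ with respect to the weight
parameter. They are $O_p(\sqrt n)$ uniformly on $\cL$. If $\gamma\ge0$, the
derivatives in the first coordinate are $o_p(\sqrt n)$, by taking $b_t=a_t$.
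Replacing $\Lambda^{(n)}$ by $\Lambda$ thus changes $M$ and $N$ by
$o_p(\sqrt n)$.

At the fixed value $\Lambda$, the summands are martingale differences dominated
by $C(1+|\eta_t|^2)$, so Lindeberg's condition holds. Theorem \ref{th:lln} and
the martingale CLT give
\begin{equation}\label{clt}
M/\sqrt n\toD\cN(0,K_1(\Lambda)),\qquad N/\sqrt n\toD\cN(0,K_2(\Lambda)).
\end{equation}

\smallskip
b) Suppose $\gamma<0$. The result for $\widehat\theta$ follows from
\eqref{normal} and \eqref{clt}. Then $\delta=O_p(n^{-1/2})$, and Lemma
\ref{l:field} with $b_t=1$ gives $R=O_p(1)$. The result for $\widehat\Lambda$
follows.

\smallskip
c) Suppose $\gamma\ge0$. In $H,G,M,N,R$ and $\delta$, let the subscript $0$
denote the first coordinate and the subscript $1$ the remaining block. Then
\[
H_{00}\asymp\sum a_t^2,\quad |H_{10}|\le C\sum a_t,\quad
G_{00}\asymp\sum a_t^4,\quad |G_{10}|\le C\sum a_t^2 .
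\]
By Lemma \ref{l:occ}, $H_{10}/H_{00}$ and $G_{10}/G_{00}$ are $O_p(1)$, while
$H_{10}$ and $G_{10}$ are $o_p(n)$. Lemma \ref{l:field} with $b_t=a_t$ shows that
$M_0$ and $N_0$ are $o_p(\sqrt n)$. Eliminating $\delta_0$ from \eqref{normal}
gives
\[
\Big(H_{11}-\frac{H_{10}H_{01}}{H_{00}}\Big)\delta_1
=M_1-\frac{H_{10}}{H_{00}}M_0 ,
\]
that is, $(H_{11}+o_p(n))\delta_1=M_1+o_p(\sqrt n)$. With \eqref{clt}, this
proves the result for $\widehat\theta$.

It remains to bound $R$. Put $s_n=1+\sum a_t^2\le n+1$. The second bound of Lemma
\ref{l:field} gives
\[
\delta_0=\frac{M_0-H_{01}\delta_1}{H_{00}}
=O_p\Big(\sqrt{\frac{\log n}{s_n}}\Big),\qquad
\sum\frac{\cZ_{t-1}e_t}{V_t^2}=O_p\big(\sqrt{s_n\log n}\big).
\]
The first bound gives $\sum\cZ_{t-1}X_{t-1}'e_t/V_t^2=O_p(\sqrt n)$. The part of
$R$ that is linear in $\delta$ is therefore $O_p(\log n)$. The quadratic part is
at most $C(\delta_0^2s_n+n|\delta_1|^2)=O_p(\log n)$. Hence $R=o_p(\sqrt n)$. The
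same elimination, applied to the second equation of \eqref{normal}, proves the
result for $\widehat\Lambda$.
\end{proof}

\end{appendices}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{20pt}\setlength{\itemindent}{-20pt}
\setlength{\itemsep}{0pt}}
\item Aknouche, A. (2013). Two-stage weighted least squares estimation of
nonstationary random coefficient autoregressions. {\it J. Time Ser. Econom.} 5.
\item Aknouche, A., Gouveia, S. and Scotto, M. G. (2023). Random multiplication
versus random sum: auto-regressive-like models with integer-valued random inputs.
arXiv:2312.11137.
\item Aoun, R., Brofferio, S. and Peign\'e, M. (2024). Recurrence of
multidimensional affine recursions in the critical case. arXiv:2408.03853.
\item Aoun, R. and Sert, C. (2023). Stationary probability measures on projective
spaces 2: the critical case. arXiv:2305.02879.
\item Atkinson, G. (1976). Recurrence of co-cycles and random walks.
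{\it J. London Math. Soc.} 13.
\item Aue, A. and Horv\'ath, L. (2011). Quasi-likelihood estimation in stationary
and nonstationary autoregressive models with random coefficients.
{\it Statist. Sinica} 21.
\item Barabanov, N. E. (1988). Lyapunov indicator of discrete inclusions I.
{\it Autom. Remote Control} 49.
\item Benoist, Y. and Quint, J.-F. (2014). Random walks on projective spaces.
{\it Compos. Math.} 150.
\item Berkes, I., Horv\'ath, L. and Ling, S. (2009). Estimation in nonstationary
random coefficient autoregressive models. {\it J. Time Ser. Anal.} 30.
\item Beukers, F. and Heckman, G. (1989). Monodromy for the hypergeometric
function ${}_nF_{n-1}$. {\it Invent. Math.} 95.
\item Bober, J. W. (2009). Factorial ratios, hypergeometric series, and a family
of step functions. {\it J. London Math. Soc.} 79.
\item Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized
autoregressive processes. {\it Ann. Probab.} 20.
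\item Breiman, L. (1960). The strong law of large numbers for a class of Markov
chains. {\it Ann. Math. Statist.} 31.
\item Chan, N. H. and Ng, C. T. (2009). Statistical inference for non-stationary
GARCH($p,q$) models. {\it Electron. J. Stat.} 3.
\item Duarte, P., Dur\~aes, M., Graxinha, T. and Klein, S. (2025). Random 2D
linear cocycles II: statistical properties. arXiv:2505.00146.
\item Eaton, M. L. and Perlman, M. D. (1977). Generating $O(n)$ with reflections.
{\it Pacific J. Math.} 73.
\item Furstenberg, H. (1963). Noncommuting random products.
{\it Trans. Amer. Math. Soc.} 108.
\item Guivarc'h, Y. and Raugi, A. (1985). Fronti\`ere de Furstenberg,
propri\'et\'es de contraction et th\'eor\`emes de convergence.
{\it Z. Wahrsch. Verw. Gebiete} 69.
\item Hill, J. and Peng, L. (2014). Unified interval estimation for random
coefficient autoregressive models. {\it J. Time Ser. Anal.} 35.
\item Horv\'ath, L. and Trapani, L. (2021). Change point detection in random
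coefficient autoregressive models. arXiv:2104.13440.
\item Mikusheva, A. (2007). Uniform inference in autoregressive models.
{\it Econometrica} 75.
\item Nicholls, D. F. and Quinn, B. G. (1982). {\it Random Coefficient
Autoregressive Models: An Introduction}. Springer.
\item P\'eneau, A. (2024). Limit theorems for a strongly irreducible product of
independent random matrices with optimal moment conditions. arXiv:2402.05751.
\item Protasov, V. Yu. and Voynov, A. S. (2017). Matrix semigroups with constant
spectral radius. {\it Linear Algebra Appl.} 513.
\item Radjavi, H. and Rosenthal, P. (2000). {\it Simultaneous Triangularization}.
Springer.
\item Ruelle, D. (1979). Ergodic theory of differentiable dynamical systems.
{\it Publ. Math. IH\'ES} 50.
\end{list}

\end{document}
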